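# When Can Resampling Be Removed? A Nearly Sharp Threshold for Projected Gradient Descent in Multivariate Regression with General Convex Priors

Claude

*Autonomous unpublished manuscript*

**Abstract.** Analyses of structured multivariate regression and covariate adjusted precision matrix estimation often give each gradient step a fresh batch of samples. This resampling is usually treated as a device of the proof. We show that it can be necessary, and we locate the worst-case sample size at which it can be dropped.

Consider a well-conditioned Gaussian design with $d$ covariates, $m$ responses and a closed convex prior. We introduce a response dimension $D$, which can be $m$ times smaller than the squared Gaussian width. With fresh batches of order $D$, the regression iterates converge linearly to the statistical error from any feasible start. With reused samples and a fixed weight matrix, the same holds once $n\gtrsim (D+\sqrt{mD})\log^4(ed)$. The term $\sqrt{mD}$ is necessary over the class of convex priors, up to logarithms: below it, we construct priors on which sample reuse stalls for every constant step size.

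For large $n$ and $m\ge n^{60}$, we also construct a noisy problem with $D=O(1)$ on which resampling has error $O(\sqrt{\log n/n})$. On this problem, with probability at least $0.98$, the constrained maximum likelihood estimator and all constant-step iterates with reused samples, started from zero, have error at least $1/4$. In contrast, noiseless identifiability holds for every convex prior from $O(D\log(emD))$ samples.

## I. Introduction

Multivariate linear regression relates $m$ responses to $d$ covariates through
$$Y=X\Gamma_\star+E, \tag{1}$$
where $X\in\mathbb R^{n\times d}$, $Y\in\mathbb R^{n\times m}$, and the rows of $E$ are independent $\mathcal N(0,\Sigma_\star)$ vectors. Covariate adjusted precision matrix estimation asks for both $\Gamma_\star$ and $\Omega_\star=\Sigma_\star^{-1}$. It is used, for example, to estimate gene networks after accounting for genetic variants [1], [2]. In high dimensions both matrices are constrained by structural priors, and a natural algorithm alternates projected gradient steps on the likelihood.

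Chen et al. [3] proved linear convergence of such an algorithm for sparse parameters, assuming an independent batch at each iteration. Chen and Banerjee [5] removed this assumption in a related model by generic chaining. Lv, Cui and Liu [4] brought that approach to (1) and to general convex priors. Their guarantees require $n$ to exceed the squared Gaussian widths of the descent cones.

For one response, the squared width is the right quantity. It governs exact recovery [7], [8] and fast convergence with reused samples [6]. For many responses it can be far too large, because each sample supplies $m$ equations. These equations share one design, so the classical theory does not count them correctly. Restricted isometries for repeated designs are known for sparse signals [9]. Recent matrix versions of the convex Gaussian min-max theorem give exact asymptotics for fixed $m$ [10]. These results do not give a sample requirement below the squared width for general priors and large $m$. Nor do they say whether resampling matters there.

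Fresh samples are known to help in stochastic convex optimization. Empirical risk minimization can fail where one-pass methods succeed [11], [12], and so can full-batch gradient descent [13]–[15]. Those examples use specially designed losses and data distributions. Advantages of fresh sketches for ridge regression are studied in [16], while reuse can be the better choice in single-index models [17]. We know of no earlier separation in favor of resampling for constrained least squares with Gaussian data.

This paper makes three contributions.

1. We introduce the *response dimension* $D$ of a convex cone. Batches of order $D$ suffice for linear convergence with resampling (Theorem 1). A sample of order $D\log(emD)$ suffices for exact recovery, for every $m$ (Theorem 2).
2. For a fixed weight matrix, we remove resampling when $n$ exceeds $D+\sqrt{mD}$ by a polylogarithmic factor (Theorem 3).
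3. We show that this threshold is optimal over convex priors, up to logarithms. Below it, constant-step sample reuse can need polynomially many iterations where resampling needs logarithmically many (Theorem 4). When $m$ is a large power of $n$, reuse can be inconsistent at every stopping time while resampling is consistent (Theorem 5).

## II. Model and Algorithm

Up to constants and scaling, the negative log-likelihood of (1) is
$$f_n(\Gamma,\Omega)=-\log\det\Omega+\tfrac1n\operatorname{tr}\{(Y-X\Gamma)\Omega(Y-X\Gamma)^T\}.$$
The priors are nonempty closed convex sets $\mathcal K_\Gamma\ni\Gamma_\star$ and $\mathcal K_\Omega$. We write $\mathcal P_{\mathcal K}$ for Frobenius projection onto $\mathcal K$ and $\|\cdot\|$ for the operator norm.

> **Algorithm 1: Alternating Projected Gradient Descent [3], [4]**
>
> **Input:** $\Gamma_0\in\mathcal K_\Gamma$, $\Omega_0\in\mathcal K_\Omega$, steps $\eta_t,\eta_\Omega$, batches $(X^{(t)},Y^{(t)})$ of size $n_0$.
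>
> **For** $t=0,\dots,T-1$:
>
> $\quad R_t=Y^{(t)}-X^{(t)}\Gamma_t$
>
> $\quad\Gamma_{t+1}=\mathcal P_{\mathcal K_\Gamma}\big(\Gamma_t+\eta_t X^{(t)T}R_t\Omega_t/n_0\big)$
>
> $\quad\Omega_{t+1}=\mathcal P_{\mathcal K_\Omega}\big(\Omega_t+\eta_\Omega(\Omega_t^{-1}-R_t^TR_t/n_0)\big)$
>
> **Output:** $\Gamma_T,\Omega_T$.

With *resampling*, the batches are disjoint and $Tn_0$ samples are used. With *sample reuse*, every batch is the whole data set and $n_0=n$.

If $\mathcal K_\Omega=\{\Omega\}$, Algorithm 1 is ordinary projected gradient descent with the *fixed weight* $\Omega$. This includes the case of a known precision matrix.

## III. Main Theory

### A. Analysis with resampling

**Assumption 1.** The rows of $E$ are independent $\mathcal N(0,\Sigma_\star)$ vectors with $\|\Sigma_\star\|\le\sigma^2$, where $\sigma=0$ is allowed. Every $\Omega\in\mathcal K_\Omega$ is symmetric with eigenvalues in $[\nu_{\min},\nu_{\max}]\subset(0,\infty)$.

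**Assumption 2.** The matrix $X$ is independent of $E$. Its rows are independent $\mathcal N(0,\Sigma_X)$ vectors, and $\Sigma_X$ has eigenvalues in $[\tau_{\min},\tau_{\max}]\subset(0,\infty)$.

Put $\kappa=\tau_{\max}\nu_{\max}/(\tau_{\min}\nu_{\min})$. The letters $c,C$ denote positive absolute constants that may change from line to line.

**Definition 1 (Response dimension).** Let $G\in\mathbb R^{d\times m}$ be standard Gaussian. For a closed convex cone $\mathcal C\subset\mathbb R^{d\times m}$, define
$$D(\mathcal C)=\sup_{A\in\mathbb R^{m\times m},\ \|A\|_F\le1}\mathbb E\|\mathcal P_{\mathcal C}(GA)\|_F^2 .$$

Let $\mathcal C_\Gamma$ be the closed conic hull of $\mathcal K_\Gamma-\Gamma_\star$, and put $D_\Gamma=\max\{1,D(\mathcal C_\Gamma)\}$. Define $\mathcal C_\Omega$ and $D_\Omega$ likewise when $\Omega_\star\in\mathcal K_\Omega$.

**Remark 1 (Comparison with the Gaussian width).** The statistical dimension $\delta(\mathcal C)=\mathbb E\|\mathcal P_{\mathcal C}G\|_F^2$ is within one of the squared Gaussian width [7]. We have
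$$\delta(\mathcal C)/m\le D(\mathcal C)\le\min\{\delta(\mathcal C),d\}.$$
The lower bound uses $A=I/\sqrt m$. The upper bounds use (4) below and $\mathbb E\|GA\|_F^2\le d$.

For a product of column cones, $D=\max_j\delta(\mathcal C_j)$, whereas $\delta=\sum_j\delta(\mathcal C_j)$. Thus tight columnwise $\ell_1$ constraints at $s$-sparse columns give $D\lesssim s\log(ed/s)$ for every $m$. Further constraints, such as symmetry or spectral bounds, can only decrease $D$. For a subspace, $D$ is the largest eigenvalue of the partial trace of its projector over the covariate index.

**Theorem 1 (Linear convergence with resampling).** *Under Assumptions 1 and 2, run Algorithm 1 with resampling from any deterministic feasible start. Take $\eta_t=1/(\tau_{\max}\nu_{\max})$ and $n_0\ge16\kappa^2D_\Gamma$. Then*
$$\big(\mathbb E\|\Gamma_t-\Gamma_\star\|_F^2\big)^{1/2}\le\Big(1-\frac1{2\kappa}\Big)^t\|\Gamma_0-\Gamma_\star\|_F+2\kappa\sigma\sqrt{\frac{mD_\Gamma}{\tau_{\max}n_0}}. \tag{2}$$
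*Suppose also that $\Omega_\star=\Sigma_\star^{-1}\in\mathcal K_\Omega$, that $\|\Gamma-\Gamma_\star\|\le M$ on $\mathcal K_\Gamma$, and that $\eta_\Omega=\nu_{\min}^2$. Then*
$$\mathbb E\|\Omega_t-\Omega_\star\|_F\le C'\rho^t\big(\|\Gamma_0-\Gamma_\star\|_F+\|\Omega_0-\Omega_\star\|_F\big)+C'\sqrt{\frac{m(D_\Gamma+D_\Omega)}{n_0}},$$
*where $C'$ and $\rho<1$ depend only on $M$ and the four spectral bounds.*

**Remark 2 (Comparison with the results in [4]).** When $\delta(\mathcal C_\Gamma)\asymp mD_\Gamma$, the error in (2) is the Gaussian width rate of [4] at sample size $n_0$. The required batch is $m$ times smaller than the sample required there. No initialization procedure is needed.

### B. Removing resampling

Identifiability does not depend on how an algorithm divides the data. The resampled iteration can therefore be used to prove it.

**Theorem 2 (Exact recovery).** *Under Assumption 2, let $n_1=\lceil16D_\Gamma\tau_{\max}/\tau_{\min}\rceil$. With probability at least*
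$$1-2mD_\Gamma\,4^{-\lfloor n/n_1\rfloor},$$
*the only $\Gamma\in\mathcal K_\Gamma$ satisfying $X\Gamma=X\Gamma_\star$ is $\Gamma_\star$.*

**Remark 3 (The logarithm is needed).** Let $\mathcal C$ be the symmetric $d$-tensors, viewed inside $\mathbb R^d\otimes\operatorname{Sym}^{d-1}(\mathbb R^d)$, so that $m\le4^d$. The partial trace of the symmetrizer is $(2d-1)/d$ times the identity, so $D(\mathcal C)<2$. If $n<d$, any nonzero $v\in\ker X$ gives an element $v^{\otimes d}\in\mathcal C$ annihilated by $X$. Recovery therefore needs $n\ge\log_4m$.

Fast convergence requires more than identifiability.

**Theorem 3 (Linear convergence with sample reuse).** *Under Assumptions 1 and 2, run Algorithm 1 with sample reuse, a deterministic fixed weight, and $\eta_t=1/(\tau_{\max}\nu_{\max})$. Let $u\ge1$ and*
$$n\ge C\kappa^2\Big[\big(D_\Gamma+\sqrt{mD_\Gamma}\big)\log^4(ed)+u^2\Big]. \tag{3}$$
*With probability at least $1-e^{-u^2}$, for all $\Gamma_0\in\mathcal K_\Gamma$ and all $t$,*
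$$\|\Gamma_t-\Gamma_\star\|_F\le\Big(1-\frac1{2\kappa}\Big)^t\|\Gamma_0-\Gamma_\star\|_F+2\kappa\xi .$$
*Here $\xi\ge0$ does not depend on $t$ or $\Gamma_0$, and $\mathbb E\xi^2\le\sigma^2mD_\Gamma/(\tau_{\max}n)$.*

### C. Necessity of resampling

In the next two theorems $\Sigma_X$ is diagonal with entries in $\{1,16\}$, the weight is $I$, and $\Gamma_0=0\in\mathcal K_\Gamma$. The step prescribed by Theorems 1 and 3 is then $1/16$.

Call a step sequence *admissible* if it is any positive constant, or if $0\le\eta_t\le1/4$ for all $t$. It may be chosen with knowledge of the data and of $\Gamma_\star$.

**Theorem 4 (Slow convergence below the threshold).** *Suppose that $n\ge C$, $1\le b\le n$, $100\le\Lambda\le bn$, and*
$$n\Lambda\log n\le c\sqrt{mb}.$$
*There is a noiseless problem with $d\le3n$, $\|\Gamma_\star\|_F=n^{32}$, and a closed convex prior satisfying $D_\Gamma\le Cb$, for which the following hold.*

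1. *Resampling with batches of size $O(b)$ reaches root mean square error $\epsilon\in(0,1)$ in $O(\log(n/\epsilon))$ iterations.*
2. *With probability at least $0.98$, reuse of $n$ samples gives $\|\Gamma_t-\Gamma_\star\|_F\ge1/4$ for every admissible step sequence and every $t\le\Lambda/200$.*

**Remark 4 (Sharpness).** Take $\Lambda=\log^2n$. The conclusion of Theorem 3 then fails for large $n\ge b$ with $n\log^3n\le c\sqrt{mb}$. The other term in (3) is also necessary: a product of $b$-dimensional column subspaces is not identifiable from fewer than $b$ samples. Hence $D+\sqrt{mD}$ is the worst-case threshold, up to logarithms.

**Remark 5 (Time-data tradeoffs).** In the range of Theorem 4, sample reuse can require
$$T\gtrsim\min\Big\{bn,\ \frac{\sqrt{mb}}{n\log n}\Big\}$$
iterations. If $n\ge Cb\log n$, splitting the same sample gives error $1/n$ in $O(\log n)$ iterations.

With noise, the failure can be permanent.

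**Theorem 5 (Inconsistency of sample reuse).** *Let $n\ge C$ and $m\ge n^{60}$. There is a problem with $d=3n$, $\Sigma_\star=\sigma^2I$, $\sigma\asymp m^{-1/2}$, and a closed convex prior satisfying $D_\Gamma\le C$, for which the following hold.*

1. *Splitting the $n$ samples into $T=O(\log n)$ batches gives*
$$\big(\mathbb E\|\Gamma_T-\Gamma_\star\|_F^2\big)^{1/2}\le C\sqrt{\log n/n}.$$
2. *With probability at least $0.98$, sample reuse gives*
$$\inf_{t\ge0}\|\Gamma_t-\Gamma_\star\|_F\ge1/4$$
*for every admissible step sequence. On the same event, every minimizer $\widehat\Gamma$ of $\|Y-X\Gamma\|_F$ over $\mathcal K_\Gamma$ satisfies $\|\widehat\Gamma-\Gamma_\star\|_F\ge1/4$.*

**Remark 6 (Joint estimation).** Suppose the noise level is unknown and $\mathcal K_\Omega=\{\nu I:\nu_{\min}\le\nu\le\nu_{\max}\}$. With the step of Theorem 1, the effective regression steps are at most $1/16$. Part 2 of Theorem 5 therefore also covers the alternating algorithm and the joint constrained maximum likelihood estimator.

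**Remark 7 (Technique).** The hard prior has one face for each of most candidates for $\ker X$. While the error is large, the gradient drives the iterate toward the face of the true kernel. That face has a large component which the reused samples cannot see. Nearly orthogonal labels in the response space keep the response dimension small.

Nearly orthogonal codewords were used for a related purpose by Feldman [12], and iterates that record the sample appear in [13]–[15]. Here the projection does the recording. The proof of Theorem 2 is a conic version of Gross's golfing scheme [18].

## IV. Discussion

For a fixed weight and $m\lesssim D$, resampling can be removed at a polylogarithmic cost. For $m\gg D$, there is a range of sample sizes, roughly between $D$ and $\sqrt{mD}$, in which it can change the behavior of the algorithm.

The lower bounds are worst-case statements. Their priors depend on $n$, and we have not optimized the exponents $32$ and $60$. They do not assert failure for standard $\ell_1$ priors. Two questions remain open: whether Theorem 3 extends to data-dependent weights, and whether permanent failure under white noise occurs all the way up to $n\approx\sqrt{mD}$.

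---

# Supplementary Material

## V. Preliminaries

For a closed convex cone,
$$\|\mathcal P_{\mathcal C}Z\|_F=\sup\{\langle Z,V\rangle:V\in\mathcal C,\ \|V\|_F\le1\}.$$
This function of $Z$ is subadditive, and its square is convex. If $Z,Z'$ are centered Gaussian and $\operatorname{Cov}Z\preceq\operatorname{Cov}Z'$, adding an independent Gaussian and applying Jensen's inequality gives
$$\mathbb E\|\mathcal P_{\mathcal C}Z\|_F^2\le\mathbb E\|\mathcal P_{\mathcal C}Z'\|_F^2. \tag{4}$$

Write $w(\mathcal T)=\mathbb E\sup_{V\in\mathcal T}\langle G,V\rangle$, and let $\mathsf N$ denote covering numbers. Besides Gaussian concentration and the Sudakov–Fernique inequality, we use the following standard facts [20].

- Sudakov's bound: $\log\mathsf N(\mathcal T,\|\cdot\|_F,t)\le Cw(\mathcal T)^2/t^2$.
- Dudley's bound on Talagrand's functional: $\gamma_2(\mathcal T,\|\cdot\|)\le C\int_0^\infty\sqrt{\log\mathsf N(\mathcal T,\|\cdot\|,t)}\,dt$.
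- For $a\ge a'$, the singular values of an $a\times a'$ standard Gaussian matrix lie within $\sqrt{a'}+t$ of $\sqrt a$. Each side fails with probability at most $e^{-t^2/2}$.

**Lemma 1 (see [4], [6]).** *Let $\mathcal K\ni V_\star$ be closed and convex, and let $\mathcal C$ be the closed conic hull of $\mathcal K-V_\star$. Then $\|\mathcal P_{\mathcal K}Z-V_\star\|_F\le\|\mathcal P_{\mathcal C}(Z-V_\star)\|_F$.*

Indeed, $\Delta=\mathcal P_{\mathcal K}Z-V_\star$ belongs to $\mathcal C$ and satisfies $\|\Delta\|_F^2\le\langle\Delta,Z-V_\star\rangle$.

**Lemma 2.** *Let $X$ have $n$ independent $\mathcal N(0,\Sigma)$ rows. If $U$ is independent of $X$ and $V$ is fixed, then*
$$\mathbb E\|\mathcal P_{\mathcal C}(X^TU)\|_F^2\le\|\Sigma\|D(\mathcal C)\,\mathbb E\|U\|_F^2,$$
$$\mathbb E\big\|\mathcal P_{\mathcal C}\big((\Sigma-X^TX/n)V\big)\big\|_F^2\le\frac{4\|\Sigma\|D(\mathcal C)}n\operatorname{tr}(V^T\Sigma V).$$

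**Lemma 3 ([19, Theorem 3.1]).** *Let $\mathcal M$ be a set of matrices with Frobenius norms at most $d_F$ and operator norms at most $d_o$. Put $\gamma=\gamma_2(\mathcal M,\|\cdot\|)$. For a standard Gaussian vector $g$ and $v\ge1$, with probability at least $1-2e^{-v^2}$,*
$$\sup_{A\in\mathcal M}\big|\|Ag\|_2^2-\|A\|_F^2\big|\le C(\gamma+vd_o)(\gamma+vd_o+d_F).$$

Lemma 2, and Lemmas 4–7 below, are proved in Section IX.

## VI. Analysis of the Resampled Iteration (Proofs of Theorems 1 and 2)

### A. Analysis of the iteration for $\Gamma$

Put $\Delta_t=\Gamma_t-\Gamma_\star$ and $\eta=1/(\tau_{\max}\nu_{\max})$. Let $X,E$ refer to the current batch, and put $S=X^TX/n_0$. The map $\Delta\mapsto\Delta-\eta\Sigma_X\Delta\Omega_t$ is self-adjoint with spectrum in $[0,1-1/\kappa]$. Lemma 1 gives
$$\|\Delta_{t+1}\|_F\le\Big(1-\frac1\kappa\Big)\|\Delta_t\|_F+\eta\|\mathcal P_{\mathcal C_\Gamma}((\Sigma_X-S)\Delta_t\Omega_t)\|_F+\frac\eta{n_0}\|\mathcal P_{\mathcal C_\Gamma}(X^TE\Omega_t)\|_F. \tag{5}$$
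The batch is independent of $(\Delta_t,\Omega_t)$. For $e_t=(\mathbb E\|\Delta_t\|_F^2)^{1/2}$, Lemma 2 and Minkowski's inequality give
$$e_{t+1}\le\Big(1-\frac1\kappa+2\sqrt{\frac{D_\Gamma}{n_0}}\Big)e_t+\sigma\sqrt{\frac{mD_\Gamma}{\tau_{\max}n_0}}.$$
The coefficient is at most $1-1/(2\kappa)$, which proves (2).

### B. Analysis of the iteration for $\Omega$

Given the past, the rows of $R_t$ are independent centered Gaussians with covariance $\Sigma_t=\Sigma_\star+\Delta_t^T\Sigma_X\Delta_t$. We have $\|\Sigma_t\|\le\bar s:=\nu_{\min}^{-1}+\tau_{\max}M^2$.

Put $\Theta_t=\Omega_t-\Omega_\star$. The point being projected, minus $\Omega_\star$, equals
$$\big(\Theta_t-\eta_\Omega\Omega_t^{-1}\Theta_t\Omega_\star^{-1}\big)-\eta_\Omega\Delta_t^T\Sigma_X\Delta_t+\eta_\Omega\big(\Sigma_t-R_t^TR_t/n_0\big).$$
Apply Lemma 1, and then Lemma 2 with $V=I$. This gives
$$\mathbb E\|\Theta_{t+1}\|_F\le\Big(1-\frac{\nu_{\min}^2}{\nu_{\max}^2}\Big)\mathbb E\|\Theta_t\|_F+\nu_{\min}^2\Big(\tau_{\max}Me_t+2\bar s\sqrt{\frac{mD_\Omega}{n_0}}\Big).$$
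Inserting (2) and summing the geometric series proves Theorem 1. ∎

### C. Analysis of exact recovery

Take $T=\lfloor n/n_1\rfloor$ disjoint batches of size $n_1$, with sample covariances $S_0,\dots,S_{T-1}$. For an independent standard Gaussian matrix $G$, define
$$V_0=\mathcal P_{\mathcal C_\Gamma}G,\qquad V_{t+1}=\mathcal P_{\mathcal C_\Gamma}\big(V_t-S_t\Sigma_X^{-1}V_t\big).$$
Lemma 2 with $V=\Sigma_X^{-1}V_t$ gives $\mathbb E\|V_{t+1}\|_F^2\le\frac14\mathbb E\|V_t\|_F^2$. Hence $\mathbb E\|V_T\|_F^2\le4^{-T}mD_\Gamma$.

Fix an $X$ for which recovery fails, and choose $Z\in\mathcal C_\Gamma$ with $\|Z\|_F=1$ and $XZ=0$. Since $V-\mathcal P_{\mathcal C_\Gamma}V$ lies in the polar cone, $\langle\mathcal P_{\mathcal C_\Gamma}V,Z\rangle\ge\langle V,Z\rangle$ for every $V$. Also $S_tZ=0$. Therefore
$$\|V_T\|_F\ge\langle V_T,Z\rangle\ge\langle G,Z\rangle,$$
and so $\mathbb E_G\|V_T\|_F^2\ge1/2$. Averaging over $X$ proves Theorem 2. ∎

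## VII. Analysis of Sample Reuse (Proof of Theorem 3)

Say that a set of matrices $\mathcal T$ has *response width at most $\omega$* if $w(\mathcal TA)\le\omega\|A\|_F$ for every matrix $A$ of compatible size. This property passes to subsets and to blocks of columns.

**Lemma 4.** *If $\mathcal T\subset\mathbb R^{d\times k}$ has response width at most $\omega$ and lies in the Frobenius ball of radius $\varrho$, then*
$$\gamma_2(\mathcal T,\|\cdot\|)\le C\log^2(ed)\,(\omega+\varrho\sqrt k).$$

**Lemma 5.** *Let $\mathcal T\subset\mathbb R^{d\times m}$ lie in the unit Frobenius ball and have response width at most $\omega$, where $\omega\ge1$. For $u\ge1$, put*
$$k=\lceil\omega^2+\omega\sqrt m\rceil,\qquad\theta=\frac{\sqrt k\log^2(ed)+u}{\sqrt n}.$$
*If $G\in\mathbb R^{n\times d}$ is standard Gaussian, then with probability at least $1-e^{-u^2}$,*
$$\sup_{V\in\mathcal T}\big|\|GV\|_F^2/n-\|V\|_F^2\big|\le C(\theta+\theta^2).$$

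Let $\Omega$ be the fixed weight, and let $\mathcal T_0$ be the intersection of $\mathcal C_\Gamma$ with the unit ball. Put
$$\mathcal T=\tfrac12\sqrt\eta\;\Sigma_X^{1/2}(\mathcal T_0-\mathcal T_0)\,\Omega^{1/2}.$$
By Definition 1, $\mathcal T_0$ has response width at most $\sqrt{D_\Gamma}$. By Sudakov–Fernique, so does $\mathcal T$, and $\mathcal T$ lies in the unit ball.

For $V,V'\in\mathcal T_0$, both matrices $(V\pm V')/2$ belong to $\mathcal T_0-\mathcal T_0$. Polarization and Lemma 5, with $G=X\Sigma_X^{-1/2}$, give
$$\eta\sup_{V,V'\in\mathcal T_0}|\langle V,(\Sigma_X-S)V'\Omega\rangle|\le C(\theta+\theta^2)\le\frac1{2\kappa},$$
where the last step uses (3).

Every $\Delta_t$ lies in $\mathcal C_\Gamma$. The middle term of (5) is therefore at most $\|\Delta_t\|_F/(2\kappa)$. The last term is $\xi=\eta\|\mathcal P_{\mathcal C_\Gamma}(X^TE\Omega)\|_F/n$, whose second moment is bounded by Lemma 2. Iterating proves Theorem 3. ∎

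## VIII. Analysis of the Hard Prior (Proofs of Theorems 4 and 5)

For Theorem 5 take $b=1$ and $\Lambda=n$. These values satisfy the hypotheses of Theorem 4. Throughout this section $n$ exceeds a sufficiently large absolute constant.

### A. Construction

Set
$$r=\lceil\Lambda/b\rceil\le n,\quad p=n+r,\quad q=\lfloor m/4\rfloor,\quad\alpha=\Lambda^{-1/2}\in[1/n,1/10],\quad\varepsilon=\alpha/\sqrt n.$$
Let $N=C_0nr\log n$ for a large absolute constant $C_0$. The hypotheses imply $b\le n\le c^2m$ and $N\le2C_0cm$. For small $c$ we thus have $m\ge4n$ and $q\ge36N$.

Let $\mathcal G$ be the set of rank-$r$ orthogonal projectors on $\mathbb R^p$, with its uniform probability measure.

**Lemma 6 (Labels).** *There are a compact set $\mathcal A\subset\mathcal G$ of measure at least $0.99$, at most $e^N$ matrices $U_j\in\mathbb R^{p\times q}$ with singular values in $[1/2,2]$, and labels $j(P)$ for $P\in\mathcal A$, such that $F(P)=PU_{j(P)}/\sqrt r$ has the following properties.*

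1. *For $P,P'\in\mathcal A$, we have $1/2\le\|F(P)\|_F\le2$ and $\|F(P)-F(P')\|_F\le4n^6\|P-P'\|_F$.*
2. *If $Z\in\mathbb R^{p\times q}$ has independent $\mathcal N(0,Q)$ rows with $\operatorname{tr}Q\le1$, then*
$$\mathbb E\sup_{P\in\mathcal A}\langle Z,F(P)\rangle^2\le C(1+N^2/q)/r.$$

Consider tuples
$$z=(a,H_1,H_2,F)\in\mathbb R\times\mathbb R^{p\times n}\times\mathbb R^{p\times q}\times\mathbb R^{p\times q},$$
with Euclidean norm $|z|$. Let $\mathcal J$ be the convex hull of $0$ and the *generators*
$$(\alpha,H_1,H_2,F(P)):\qquad P\in\mathcal A,\quad PH_i=0,\quad\|H_i\|_F\le\varepsilon\quad(i=1,2).$$
This set is compact, and $|z|\le3$ on it.

Take $d=p+n$ and $\Sigma_X=\operatorname{diag}(I_p,16I_n)$. The prior $\mathcal K_\Gamma$ consists of the matrices
$$\begin{pmatrix}a\mathbf e_1&H_1&H_2&F&0\\0&\beta I_n/\sqrt n&0&0&0\end{pmatrix},\qquad\beta\in\mathbb R,\quad z\in\mathcal J.$$
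Here $\mathbf e_1$ is the first basis vector of $\mathbb R^p$, and the last block pads the number of columns to $m$. Thus $\mathcal K_\Gamma$ is isometric to $\mathbb R\times\mathcal J$.

Let $\Gamma_\star$ have coordinates $(-n^{32},0)$. Then $\mathcal K_\Gamma-\Gamma_\star=\mathcal K_\Gamma$. We write $(\beta_t,z_t)$ for the coordinates of $\Gamma_t-\Gamma_\star$, so $\beta_0=n^{32}$ and $z_0=0$.

The noise level is $\sigma=0$ in Theorem 4 and $\sigma=128/\sqrt q$ in Theorem 5.

### B. Analysis of the resampled algorithm

Let $Z=GA$ with $\|A\|_F\le1$. Denote its components in the above coordinates by $Z_\beta,Z_a,Z_1,Z_2,Z_3$. Then $\mathbb EZ_\beta^2\le1$, $\mathbb EZ_a^2\le1$ and $\mathbb E\|Z_i\|_F^2\le p$.

The $z$-component of a unit vector in $\mathcal C_\Gamma$ is a convex combination of generators multiplied by $a/\alpha\le1/\alpha$. Therefore
$$\|\mathcal P_{\mathcal C_\Gamma}Z\|_F\le|Z_\beta|+|Z_a|+\frac{\|Z_1\|_F+\|Z_2\|_F}{\sqrt n}+\frac1\alpha\sup_{P\in\mathcal A}|\langle Z_3,F(P)\rangle|.$$
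Lemma 6 and $\Lambda/b\le r\le2\Lambda$ give
$$D_\Gamma\le C\Big(1+\frac\Lambda r+\frac{\Lambda n^2r\log^2n}m\Big)\le Cb.$$

Now apply (2) with $\kappa=16$. For $\sigma=0$ this proves part 1 of Theorem 4. Taking $T=\lceil C\log n\rceil$ and $n_0=\lfloor n/T\rfloor$ proves part 1 of Theorem 5.

### C. The iteration with reused samples

Write $X=[X_0,X_1]$, where $X_0$ has $p$ columns. Let $E_0,E_1,E_2,E_3$ be the first four column blocks of $E$. In the rest of this section put
$$S=X_0^TX_0/n,\qquad\lambda=\|X_1\|_F^2/n^2,\qquad B_1=X_0^TX_1/n^{3/2},$$
$$\Xi_0=\mathbf e_1^TX_0^TE_0/n,\qquad\Xi_i=X_0^TE_i/n\quad(i=1,2,3).$$
Since the prior is a product, one step is
$$\beta^+=\beta-\eta(\lambda\beta+\pi),\qquad z^+=\mathcal P_{\mathcal J}(z-\eta g), \tag{6}$$
where $\pi=\langle X_1,X_0H_1-E_1\rangle/n^{3/2}$ and
$$g=\big(S_{11}a-\Xi_0,\ \ \beta B_1+SH_1-\Xi_1,\ \ SH_2-\Xi_2,\ \ SF-\Xi_3\big).$$

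Let $P_*$ be the projector onto $\ker X_0$. It is uniform on $\mathcal G$. Write $s_n(\cdot)$ for the $n$-th singular value. With probability at least $0.99-o(1)$,
$$P_*\in\mathcal A,\quad\|S\|\le8,\quad\|X_0\|_F\ge n/2,\quad12\le\lambda\le20,\quad s_n(X_0),s_n(X_1)\ge n^{-2}. \tag{7}$$
For the last condition, the least singular value of a square matrix is at least $n^{-1/2}$ times the least distance from a row to the span of the others. For a standard Gaussian matrix each distance is distributed as $|\mathcal N(0,1)|$. A union bound then applies to $X_1/4$ and to the first $n$ columns of $X_0$.

Put $F_*=F(P_*)$, so that $SF_*=0$, and put
$$\zeta=\alpha|\Xi_0|+2\sup_{P\in\mathcal A}|\langle\Xi_3,F(P)\rangle|.$$
In Theorem 5 we also have, with probability $1-o(1)$,
$$\|E_1\|_F\le1,\qquad64\le s_n(E_2)\le\|E_2\|\le256,\qquad\zeta\le\sigma n. \tag{8}$$
To see the last bound, note that $|\langle\Xi_3,F(P)\rangle|\le\|X_0\|\,\|E_3U_{j(P)}^T\|_F/n$. Gaussian concentration and a union bound give
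$$\max_j\|E_3U_j^T\|_F\le2\sigma(\sqrt{np}+2\sqrt N),\qquad|\Xi_0|\le6\sigma.$$
Hence $\zeta\le C\sigma\sqrt{n\log n}$.

From now on assume (7), and also (8) in the noisy case. This event has probability at least $0.98$, and the remaining argument is deterministic. In particular, $|\pi|\le5(3\alpha+1)/\sqrt n\le1$ throughout $\mathcal J$.

If $\eta>1/4$ is constant and $|\beta|\ge1$, then (6) gives $|\beta^+|\ge(11\eta-1)|\beta|\ge|\beta|$. The error then never falls below $\beta_0$. It remains to treat $0\le\eta_t\le1/4$.

**Lemma 7 (Selection of the kernel).** *Assume (7). Let $B=X_0^TW$, where $W$ has $n$ rows and $s_n(W)\ge n^{-4}\|W\|>0$. For $z\in\mathcal J$ and a block $H_i$ of the same size as $B$, put*
$$e=1-\frac{\langle B,H_i\rangle}{\varepsilon\|B\|_F}.$$
*Then $0\le1-a/\alpha\le e$ and $\|F-F_*\|_F^2\le n^{27}e$.*

### D. The iterate reaches the kernel face

Let $t_0$ be the first time at which $\beta_t<\beta_0/2$. Before $t_0$ the error exceeds $1/4$, so we may assume that $t_0$ is finite.

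For $t<t_0$ we have $\lambda\beta_t+\pi_t\le21\beta_t$. Hence
$$\Upsilon:=\sum_{t<t_0}\eta_t\beta_t\ge\beta_0/42,\qquad\sum_{t<t_0}\eta_t\le2\Upsilon/\beta_0. \tag{9}$$

The point $z'=(\alpha,-\varepsilon B_1/\|B_1\|_F,0,F_*)$ belongs to $\mathcal J$, because $P_*B_1=0$. Optimality of the projection gives
$$2\eta_t\langle g_t,z_{t+1}-z'\rangle\le|z_t-z'|^2-|z_{t+1}-z'|^2. \tag{10}$$

Let $e_{t+1}$ be the quantity in Lemma 7 for $z_{t+1}$, with $B=-B_1$ and $i=1$. The inner product in (10) has three kinds of terms.

- The term $\beta_tB_1$ contributes $\beta_t\varepsilon\|B_1\|_Fe_{t+1}$.
- The terms containing $S$ contribute at most $8\cdot3\cdot6=144$ in absolute value.
- The noise terms contribute at most $\zeta+2\varepsilon(\|\Xi_1\|_F+\|\Xi_2\|_F)\le2$ in absolute value. In the noisy case this uses $\varepsilon=1/n$, $\|\Xi_1\|_F\le1$ and $\|\Xi_2\|_F\le768$.

Summing (10) yields
$$2\varepsilon\|B_1\|_F\sum_{t<t_0}\eta_t\beta_te_{t+1}\le9+300\sum_{t<t_0}\eta_t.$$
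We have $\varepsilon\ge n^{-3/2}$, and (7) gives $\|B_1\|_F\ge n^{-3}$. By (9), some $t_1\le t_0$ satisfies $e_{t_1}\le500n^{9/2}/\beta_0$. Lemma 7 now gives
$$\|F_{t_1}-F_*\|_F^2\le500n^{-1/2}\le0.01. \tag{11}$$

### E. The iterate stays near the kernel face

In the noiseless case put $H_*=0$. In the noisy case let $H_*$ minimize $\|X_0H-E_2\|_F$ subject to $\|H\|_F\le\varepsilon$. In both cases put
$$B_2=X_0^T(E_2-X_0H_*)/n.$$
In the noisy case, the singular values of $E_2-X_0H_*$ lie in $[63,257]$. Thus $\|B_2\|_F\ge16$, and Lemma 7 applies to $B_2$. Optimality of $H_*$ gives $H_*=\varepsilon B_2/\|B_2\|_F$. So $P_*H_*=0$ in both cases.

Define
$$y(z)=(a-\alpha,\ P_*H_1,\ H_2-H_*,\ F-F_*),\qquad\Phi(z)=|y(z)|^2.$$
For $z\in\mathcal J$, the first three components contribute at most $\alpha^2+5\varepsilon^2\le0.02$. Hence
$$\|F-F_*\|_F^2\le\Phi(z)\le\|F-F_*\|_F^2+0.02. \tag{12}$$

Consider one step (6) with any $\beta$ and $0\le\eta\le1/4$. Write $y=y(z)$ and $y^+=y(z^+)$. The point
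$$z^+-y^+=(\alpha,(I-P_*)H_1^+,H_*,F_*)$$
is a generator. Optimality of the projection against this point gives $\langle z^+-z+\eta g,y^+\rangle\le0$.

The second component of $g$ is annihilated by $P_*$. Using also $SP_*=0$ and $SF_*=0$, the last inequality becomes
$$|y^+|^2\le\langle(I-\eta\mathbf S)y,y^+\rangle-\eta\langle v,y^+\rangle,\qquad v=(S_{11}\alpha-\Xi_0,\,0,\,-B_2,\,-\Xi_3).$$
Here $\mathbf S$ multiplies the scalar component by $S_{11}$ and the other components by $S$. Since $\|S\|\le8$, we have $\|I-\eta\mathbf S\|\le1$. Therefore
$$\Phi(z^+)\le\Phi(z)-2\eta\langle v,y^+\rangle. \tag{13}$$
By (11) and (12), $\Phi(z_{t_1})\le0.03$. Moreover, $\Phi(z)\le1/16$ implies $\|F\|_F\ge\|F_*\|_F-1/4\ge1/4$.

*Noiseless case.* Here $\langle v,y^+\rangle\ge-8\alpha^2$, so $\Phi$ grows by at most $4/\Lambda$ per step. Thus $\Phi(z_t)\le0.05$ for $t_1\le t\le\Lambda/200$. Before $t_1$ the error is at least $\beta_0/2$. This proves Theorem 4. ∎

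*Noisy case.* Let $e^+$ be the quantity in Lemma 7 for $z^+$, with $B=B_2$ and $i=2$. Since $\varepsilon=\alpha^2=1/n$,
$$\langle v,y^+\rangle\ge-8\alpha^2(1-a^+/\alpha)+\varepsilon\|B_2\|_Fe^+-\zeta\ge8e^+/n-\zeta.$$
If $\langle v,y^+\rangle>0$, then (13) gives $\Phi(z^+)\le\Phi(z)$. Otherwise $e^+\le n\zeta/8$, and
$$\|F^+-F_*\|_F^2\le n^{29}\sigma/8\le0.01,$$
because $m\ge n^{60}$. In both cases $\Phi(z^+)\le\max\{\Phi(z),0.03\}$. Hence $\Phi(z_t)\le0.03$ for all $t\ge t_1$, and the error is at least $1/4$ at every time.

Finally, a constrained least squares minimizer is a fixed point of (6) with $\eta=1/4$. At a fixed point, (13) forces $\langle v,y^+\rangle\le0$. So $\|F-F_*\|_F^2\le0.01$ there as well. This proves Theorem 5. ∎

## IX. Proof of Technical Lemmas

### A. Proof of Lemma 2

Given $U$, the matrix $X^TU$ has the law of $\Sigma^{1/2}G(U^TU)^{1/2}$. The first bound follows from (4) and Definition 1.

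Let $X'$ be an independent copy of $X$. Passing to $(X'\pm X)/\sqrt2$ shows that $X'^TX'-X^TX$ has the law of $X^TX'+X'^TX$. Two applications of Jensen's inequality give
$$\mathbb E\|\mathcal P_{\mathcal C}((n\Sigma-X^TX)V)\|_F^2\le4\,\mathbb E\|\mathcal P_{\mathcal C}(X^TX'V)\|_F^2.$$
Now use the first bound with $U=X'V$. ∎

### B. Proof of Lemma 4

Fix $0<\epsilon\le\varrho$. We first record a truncation step.

Let $P$ be a projector on $\mathbb R^k$ and $s\ge1$ an integer. Suppose $\|B\|\le2\varrho$ and $\|BP\|_F\le\epsilon\sqrt s$. Then there is a projector $P'\preceq P$ of rank at most $s$ such that
$$\|B(P-P')\|\le2\epsilon. \tag{14}$$
It can be chosen from a list of at most $(1+8\varrho/\epsilon)^{ks}$ projectors that does not depend on $B$.

Indeed, if $\operatorname{rank}P\le s$, take $P'=P$. Otherwise, removing the top $s$ right singular vectors of $BP$ leaves operator norm at most $\epsilon$. Replace this frame by an element of an operator norm $\epsilon/(4\varrho)$-net of the orthonormal $s$-frames in the range of $P$. This adds at most $\epsilon$, and the volume bound gives the size of the net.

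Let $2^\ell$ be the least power of two that is at least $\varrho^2/\epsilon^2$, and put $s_i=2^{\ell-i}$. Given $V\in\mathcal T$, apply (14) to $B=V$ and $P=I$. This gives $P_0$ of rank at most $s_0$. For $i=0,\dots,\ell$, proceed as follows.

1. Choose $V_i\in\mathcal T$ with $\|(V-V_i)P_i\|_F\le\epsilon\sqrt{s_i/2}$. Since $w(\mathcal TP_i)\le\omega\sqrt{s_i}$, Sudakov's bound allows a list of size $\exp(C\omega^2/\epsilon^2)$ for each $P_i$.
2. If $i<\ell$, apply (14) to $V-V_i$ and $P_i$ to obtain $P_{i+1}\preceq P_i$ of rank at most $s_{i+1}$. Put $P_{\ell+1}=0$.

Then
$$V-\sum_{i=0}^\ell V_i(P_i-P_{i+1})=V(I-P_0)+\sum_{i=0}^\ell(V-V_i)(P_i-P_{i+1}).$$
The terms on the right have orthogonal row spaces and operator norms at most $2\epsilon$. Counting the choices gives
$$\log\mathsf N\big(\mathcal T,\|\cdot\|,2\epsilon\sqrt{\ell+2}\big)\le C\log(9\varrho/\epsilon)\,\frac{\omega^2+k\varrho^2}{\epsilon^2}.$$

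Put $L=\log(ed)$. For $\varrho/\sqrt d\le t\le\varrho$, take $\epsilon=t/(C\sqrt L)$ to obtain
$$\log\mathsf N(\mathcal T,\|\cdot\|,t)\le CL^2(\omega^2+k\varrho^2)/t^2.$$
For smaller $t$ use the volume bound $dk\log(3\varrho/t)$. The two ranges contribute at most $CL^2(\omega+\varrho\sqrt k)$ and $C\varrho\sqrt{kL}$ to Dudley's integral. ∎

### C. Proof of Lemma 5

Split the columns into $\lceil m/k\rceil$ blocks of size at most $k$, and write $V_{[j]}$ for block $j$. Let $\varrho_i=2^i\omega/\sqrt k$ for $i\ge0$, stopping at the first value that is at least one. Define
$$\mathcal T_{j,i}=\{V_{[j]}:V\in\mathcal T,\ \|V_{[j]}\|_F\le\varrho_i\}.$$
Since $\omega\le\varrho_i\sqrt k$, Lemma 4 gives $\gamma_2(\mathcal T_{j,i},\|\cdot\|)\le C\varrho_i\sqrt k\log^2(ed)$.

Apply Lemma 3 to $\{I_n\otimes W^T:W\in\mathcal T_{j,i}\}$, with $d_F=\sqrt n\varrho_i$ and $d_o=\varrho_i$. As $k\ge\sqrt m$, there are at most $e^{Ck}$ pairs $(j,i)$. Taking $v^2=u^2+Ck$ with a larger constant, we obtain
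$$\sup_{W\in\mathcal T_{j,i}}\big|\|GW\|_F^2/n-\|W\|_F^2\big|\le C\varrho_i^2(\theta+\theta^2)$$
for all pairs, with probability at least $1-e^{-u^2}$.

For each block of $V\in\mathcal T$, use the least radius that is at least its norm. The squares of these radii sum to at most
$$4\|V\|_F^2+\lceil m/k\rceil\omega^2/k\le6,$$
because $k\ge\omega^2$ and $k^2\ge m\omega^2$. Summing over the blocks proves the lemma. ∎

### D. Proof of Lemma 6

*Cells.* Tile $\mathbb R^{p\times p}$ by cubes of side $1/(pn^2)$. Shrink each closed cube about its center by the factor $1-1/(100p^2)$. Under a uniform random shift of the tiling, each fixed point lies in a shrunken cube with probability at least $0.99$.

Fix a shift for which the shrunken cubes meet $\mathcal G$ in a set $\mathcal A$ of measure at least $0.99$. Call the nonempty intersections cells. Each has Frobenius diameter at most $n^{-2}$. Distinct cells are at distance at least $h=1/(100p^3n^2)\ge n^{-6}$.

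The map $O\mapsto OO^T$ is 2-Lipschitz on orthonormal $r$-frames. Hence $\mathcal G$ can be covered by $(1+10\sqrt r/h)^{pr}\le e^N$ sets of diameter less than $h$. Each meets at most one cell, so there are at most $e^N$ cells. Let $j(P)$ index the cell containing $P$.

*Labels.* Draw the $U_j$ independently with $\mathcal N(0,1/q)$ entries. Since $p\le N\le q/36$, their singular values all lie in $[1/2,2]$, except with probability at most $2e^{-N}$.

A stack of $s$ specified labels has norm at most $1+3\sqrt{sN/q}$, except with probability at most $e^{-2sN}$. A union bound over $s$ and the at most $e^{sN}$ stacks shows that we can fix labels which also satisfy
$$\Big\|\sum_{j\in\mathcal I}U_j^TU_j\Big\|\le2+18|\mathcal I|N/q\quad\text{for every index set }\mathcal I. \tag{15}$$

The norm bounds in part 1 follow from the singular value bounds. Within a cell, $F$ is 2-Lipschitz. Across cells, $\|F(P)-F(P')\|_F\le4\le4n^6\|P-P'\|_F$.

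*Width.* Choose a representative $P_j$ of each cell. The centered Gaussian $\langle Z,F(P_j)\rangle$ has variance at most $\operatorname{tr}(QU_j^TU_j)/r$. By (15), the $s$-th largest of these variances satisfies
$$v_s\le(2/s+18N/q)/r.$$
For standard normal variables $g_s$ with any dependence, a union bound gives $\mathbb E\sup_sg_s^2/\log(1+s)\le C$. Therefore
$$\mathbb E\max_j\langle Z,F(P_j)\rangle^2\le C\max_{s\le e^N}v_s\log(1+s)\le C(1+N^2/q)/r.$$
Moving within a cell changes the inner product by at most $2n^{-2}\|Z\|_F$. The second moment of this bound is at most $8/n^3\le8/r$. This proves part 2. ∎

### E. Proof of Lemma 7

Both $e$ and $a$ are affine in $z$, and $\|F-F_*\|_F^2$ is convex. It suffices to check the origin and the generators. At the origin $e=1$, and the claims hold.

By (7),
$$BB^T\succeq n^{-12}\|W\|^2(I-P_*),\qquad\|B\|_F^2\le8n^2\|W\|^2.$$
At a generator indexed by $P$, we have $a=\alpha$ and $\langle B,H_i\rangle\le\varepsilon\|(I-P)B\|_F$. Thus
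$$e\ge\frac{\|PB\|_F^2}{2\|B\|_F^2}\ge\frac{\operatorname{tr}(P(I-P_*))}{16n^{14}}=\frac{\|P-P_*\|_F^2}{32n^{14}}.$$
Part 1 of Lemma 6 gives $\|F(P)-F_*\|_F^2\le512n^{26}e\le n^{27}e$. ∎
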